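\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{R^{\mathrm{ad}}}
\newcommand{\Rin}{R^{\mathrm{inf}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Zeroth-Order Learning with Bounded Memory]{ZEROTH-ORDER NON-CONVEX LEARNING\\ WITH BOUNDED MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
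We determine how much memory is needed for zeroth-order online non-convex optimization against an adversary that reacts to the learner's past actions. For Lipschitz payoffs on the $d$-dimensional cube, the best regret attainable with $S$ bits over $T$ stages is of order $TS^{-1/d}+T^{\frac{d+1}{d+2}}$, up to a constant factor in the first term and a polylogarithmic factor in the second. The table of scores kept by hierarchical dual averaging therefore has essentially the smallest possible size. For $K$-armed bandits, $(\frac12+o(1))K\log_2(1/\varepsilon)$ bits are necessary and sufficient for average regret $\varepsilon$, and the leading constant becomes $1$ if the adversary also sees the learner's mixed strategy. Even a small constant average regret requires $\Omega(K)$ bits, although polylogarithmic memory suffices against oblivious adversaries and about $\sqrt K$ bits suffice with full information. The proofs combine (\emph{a}) an adversary that forces the learner to reproduce a secret mixed strategy while revealing little about it; and (\emph{b}) policies made of small integer counters.
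\end{abstract}

\maketitle

\section{Introduction}

In zeroth-order learning, an optimizer knows its objective only through the values it has sampled. If the objective is not convex, these values say nothing about distant parts of the search space, so the usual no-regret methods keep a record for every region. The number of regions is exponential in the dimension, which makes storage a serious constraint. This paper asks whether the records are necessary.

We study the question for the following process:
\begin{enumerate}
\item At stage $t=1,2,\dots$, the learner consults a memory of $S$ bits and draws an action $x_t\in\X$.
\item An adversary, who has seen $x_1,\dots,x_{t-1}$ but not $x_t$, picks a Lipschitz payoff function $u_t\colon\X\to[0,1]$.
\item The learner observes $u_t(x_t)$ and rewrites its memory.
\end{enumerate}
When $\X=[0,1]^d$ and memory is unlimited, the minimax regret is of order $T^{\frac{d+1}{d+2}}$ \cite{Kle04,BSY11}. H\'eliou, Martin, Mertikopoulos and Rahier \cite{HMMR21} attain this exponent without restarts by \emph{hierarchical dual averaging} (HDA). Storage is one of their motivations. The earlier kernel method of \cite{HMMR20} maintains a model on the whole domain, whereas HDA keeps one score for each of about $T^{\frac{d}{d+2}}$ cells.

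Work on neighboring problems suggests that far less could be enough. Stochastic Lipschitz bandits can be solved with logarithmic memory \cite{ZH25,LH26}. For $K$ experts with full information, a line of work started in \cite{SWXZ22,PZ23} led Peng and Rubinstein \cite{PR23} to near-optimal regret with polylogarithmic memory when the adversary is oblivious. They also proved that, against an adversary who sees past actions, roughly $\sqrt K$ bits are necessary and sufficient for sublinear regret. For $K$-armed bandits with an oblivious adversary, sublinear regret was obtained with sublinear memory in \cite{XZ21} and with polylogarithmic memory in \cite{BGWWZ26,BCC26}; see also \cite[App.~D]{XWHGS26}. The remaining case combines bandit feedback with an adaptive adversary. There, to our knowledge, the best lower bound was the $\sqrt K$ inherited from full information, and the best upper bound came from storing a number for each arm.

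\para{Our contributions}
We show that in this case the records cannot be avoided, and we determine their size.
\begin{enumerate}
\item For Lipschitz payoffs on $[0,1]^d$, the minimax regret with $S$ bits is $\Theta(TS^{-1/d})+\tilde\Theta(T^{\frac{d+1}{d+2}})$ (Theorem~\ref{thm:cube}). Any method that matches the static regret of HDA thus needs $\tilde\Omega(T^{\frac{d}{d+2}})$ bits.
\item For $K$ arms, the regret with $S$ bits is $\Omega(\sqrt{KT}+T\,4^{-S/(K-1)})$. If the adversary also sees the learner's mixed strategy, the minimax regret is $\Theta(\sqrt{KT}+T\,2^{-S/(K-1)})$ (Theorem~\ref{thm:arms}).
\item The base $4$ is sharp as well. In the long run, concealing the mixed strategy saves half of the memory, to leading order (Theorem~\ref{thm:bits}).
\end{enumerate}

The lower bounds come from an adversary that holds a secret distribution $\pi$ and runs gradient ascent on the payoffs. To avoid regret, the learner must reproduce $\pi$ in its action frequencies over every window of play. Bandit feedback reveals little about $\pi$ within one window, so the learner must carry $\pi$ in memory from each window to the next. The upper bounds start from a minimax optimal bandit policy that only adds or subtracts one from an integer counter.

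The closest earlier lower bounds are those of Lu and Lu \cite{LL11} and Peng and Zhang \cite{PZ23}, whose adversaries know the learner's current mixed strategy. The $T\,2^{-S/(K-1)}$ lower bound for such adversaries is essentially that of \cite{LL11}, where it is nearly matched under full information. The idea of forcing a learner to encode the solution of a hidden zero-sum game is from \cite{PZ23}. These arguments apply with full information, so by \cite{PR23} they cannot extend as they stand to adversaries who only see actions.

\section{Setup and preliminaries}

\subsection{The model}
The action space $\X$ is a compact metric space.

\begin{assumption}\label{asm}
Each $u_t\colon\X\to[0,1]$ is $1$-Lipschitz.
\end{assumption}

We focus on two cases. The first is the cube $[0,1]^d$ with the supremum norm. The second is the \emph{$K$-armed bandit}, where $\X=\{1,\dots,K\}$ and distinct points are at distance $1$, so that every $u_t\in[0,1]^K$ is allowed. We write $\ip{u}{p}$ for the integral of $u$ against $p$, and $y_t=u_t(x_t)$ for the observed payoff. Logarithms are natural unless a base is shown.

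\begin{definition}
An \emph{$S$-bit policy} has at most $2^S$ states and a possibly random initial state $\sigma_1$. At stage $t$ it draws a fresh independent seed $\omega_t$. The action $x_t$ is a function of $(t,\sigma_t,\omega_t)$, and the next state $\sigma_{t+1}$ is a function of $(t,\sigma_t,\omega_t,y_t)$. Its \emph{mixed strategy} at stage $t$ is the law of $x_t$ given $\sigma_t$.
\end{definition}

The clock and all computation within a stage are free, which only strengthens the lower bounds.

\subsection{Adversaries and regret}
\begin{definition}
An \emph{adaptive} adversary chooses $u_t$ as a function of $x_1,\dots,x_{t-1}$ and of its own random seed. An \emph{informed} adversary may also use the learner's mixed strategies at stages $1,\dots,t$.
\end{definition}

The regret is
\[
\Reg(T)=\max_{x\in\X}\Reg_x(T),\qquad \Reg_x(T)=\E\sum_{t=1}^T[u_t(x)-u_t(x_t)].
\]
Its minimax value over $S$-bit policies is denoted by $\Rad(T,S)$ for adaptive adversaries and by $\Rin(T,S)$ for informed ones. Clearly $\Rad\le\Rin$. When proving upper bounds we condition on the adversary's seed.

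\begin{remark}
Our lower bounds also hold with the maximum inside the expectation, since this can only increase the regret. So do the long-run upper bounds. Indeed, suppose that $\Reg(T_0)\le\varepsilon T_0$, and restart the policy every $T_0$ stages. Azuma's inequality and a union bound over an $\varepsilon$-net then bound the stronger notion by $2\varepsilon T+o(T)$, with the same memory.
\end{remark}

We use two standard tools. The first is the guarantee for projected gradient ascent \cite{Zin03}. If $\Theta\ni0$ is closed and convex, $\theta_1=0$ and $\theta_{t+1}=\Pi_\Theta(\theta_t+\eta g_t)$, then for every sequence $(g_t)$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:ogd}
\sum_t\ip{\theta-\theta_t}{g_t}\le\frac{\|\theta\|_2^2}{2\eta}+\frac\eta2\sum_t\|g_t\|_2^2.
\end{equation}
The second is Shannon's rate--distortion bound for the simplex.

\begin{lemma}\label{lem:rd}
Let $\pi$ be uniform on the probability simplex of $\mathbb R^K$, $K\ge2$. If a random vector $\hat\pi$ has mutual information at most $H$ nats with $\pi$, then $\E\|\pi-\hat\pi\|_1\ge e^{-H/(K-1)}/(2e)$.
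\end{lemma}

\begin{proof}
Let $k=K-1$ and $D=\E\|\pi-\hat\pi\|_1$. The first $k$ coordinates of $\pi$ have differential entropy $-\log k!\ge-k\log k$. Their conditional entropy given $\hat\pi$ is at most the entropy of the first $k$ coordinates of $\pi-\hat\pi$. The latter is at most $k\log(2eD/k)$, because the product Laplace law maximizes entropy under a bound on the mean $\ell_1$ norm. Hence $H\ge-k\log(2eD)$.
\end{proof}

\section{Bounded memory with an explicit cover}

Choosing a cell from a fixed cover of the action space is a $K$-armed problem. We begin with this case, which contains most of the ideas.

\subsection{Square-root counters}
Fix an integer $M\ge4$ and let $Z=KM(M+1)$. The \emph{square-root counter} policy (SRC) stores positive integers $n_1,\dots,n_K$, all equal to $M$ at first. With $W=\sum_jn_j(n_j+1)$, it draws arm $i$ with probability $p(i)=n_i(n_i+1)/W$. After observing the payoff $y$ of the drawn arm $i$, it updates
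\begin{equation}\tag{SRC}
\begin{aligned}
&\text{if }W<Z:&& n_i\gets n_i+1\quad\text{with probability }y,\\
&\text{if }W\ge Z:&& n_i\gets n_i-1\quad\text{with probability }(1-y)\,\tfrac{n_i-1}{n_i+1}.
\end{aligned}
\end{equation}
This can be viewed as a lattice version of the polynomial INF policy of Audibert and Bubeck \cite{AB09}. The counters are nearly proportional to $\sqrt{p(i)}$, so the lattice is nearly uniform in the Fisher information metric used in \cite{HMMR21}.

\begin{proposition}\label{prop:src}
For $K\ge2$, SRC has at most $(330M)^{K-1}$ states and guarantees
\[
\Reg(T)\le2KM+2T/M\qquad\text{for all }T.
\]
This remains true if $u_t$ depends on the entire past, including the counters, and if the observation is any $[0,1]$-valued signal with conditional mean $u_t(x_t)$.
\end{proposition}

The proof is in Appendix~\ref{app:src}.

\subsection{Teaching a mixed strategy}
An informed adversary can exploit a coarse mixed strategy $p_t$ directly, as in \cite{LL11,PZ23}. Draw $\pi$ uniformly from the simplex and set $u_t(i)=\one\{\pi_i>p_t(i)\}$, so that $\ip{u_t}{\pi-p_t}=\frac12\|\pi-p_t\|_1$. Since $p_t$ is a function of $\sigma_t$, Lemma~\ref{lem:rd} applies with $H=S\log2$. For each $\pi$ the regret is at least $\sum_i\pi_i\Reg_i(T)$, and averaging over $\pi$ gives
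\begin{equation}\label{eq:informed}
\Rin(T,S)\ge\frac{T}{4e}\,2^{-S/(K-1)}.
\end{equation}

An adaptive adversary does not know $p_t$. Ours instead raises the payoff of each arm $i$ at a rate proportional to $\pi_i$, and lowers it whenever the arm is played. It keeps these changes small, hides them in noise, and resets them periodically.

\begin{proposition}\label{prop:lower}
Suppose that $\X$ contains $K\ge2$ points at mutual distance at least $2r$, and let $\zeta=2^{-S/(K-1)}$. There is an absolute constant $c>0$ such that
\[
\Rad(T,S)\ge c\,T\,\zeta\min\{r,\zeta\}\qquad\text{whenever }T\ge2000K/\zeta^2.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The distribution over adversaries used there depends on the policy only through $S$. By conditioning, the bound therefore also holds for learners with an unlimited private read-only random string.

\subsection{Hidden corrections}
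For $K$ arms, Proposition~\ref{prop:lower} gives an average regret of order $\zeta^2$, whereas SRC achieves order $\zeta$. It is the upper bound that can be improved.

A relative change of $1/M$ in the probability of an arm takes about $M^2$ plays of that arm to detect. The learner can therefore apply small corrections to a secret fraction of the arms for a long time without being noticed. Payoff sequences that exploit the coarseness of the counters turn out to reward these corrections, and the gain cancels the rounding loss to first order.

\begin{proposition}\label{prop:hidden}
There are absolute constants $C,M_0$ such that, for all integers $K\ge2$ and $M\ge M_0$, some $K$-armed policy with $K\log_2M+C(K+\log M)$ bits guarantees
\[
\Reg(T)\le C\,T(\log M)^4/M^2+K^3M^4\log K
\]
for all $T$ against every adaptive adversary.
\end{proposition}

The policy is defined and analyzed in Appendix~\ref{app:hidden}.

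\section{Hierarchical counters}\label{sec:hier}

Running SRC on a grid of mesh $\varepsilon$ in $[0,1]^d$ takes $\bigoh(\varepsilon^{-d}\log(1/\varepsilon))$ bits. We now remove the logarithm. Neighboring cells have similar payoffs, so the choice between them can be stored coarsely, much as in the encoding of Lipschitz functions by Kolmogorov and Tikhomirov \cite{KT59}. The difficulty is that measuring a small payoff difference from bandit feedback takes a large accumulator. We let many cells share one accumulator and keep secret which difference it is measuring. Secret sampling of what to track is also used in \cite{PR23}.

\subsection{The covering trees}
Let $\varepsilon=2^{-J}$ for an integer $J\ge4$, and let $m$ be the least power of $2^d$ with $m\ge J$. Partition the cube into $K=\varepsilon^{-d}/m\ge2$ equal \emph{coarse cubes}. As in \cite{HMMR21}, halve each of them along the coordinates in turn, until it consists of $m$ cubes of side $\varepsilon$. This gives a binary tree for each coarse cube, whose leaves we identify with their centers. A node of height $h$ has diameter at most $2^h\varepsilon\le m\varepsilon$.

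An internal node $v$ of height $h$ stores a multiple $a_v\in[0,1]$ of $4^{-h}$, initially $1/2$. This is the probability of descending to its right child. Let $q_v$ be the resulting distribution on the leaves below $v$, and put $\Delta_v=q_{\mathrm{right}(v)}-q_{\mathrm{left}(v)}$. The strategy of coarse cube $i$ is
\[
\tilde q_i=(1-1/m)\,q_{\mathrm{root}(i)}+(1/m)\,\mathrm{unif}_i,
\]
where $\mathrm{unif}_i$ is uniform on its leaves. In particular $\tilde q_i\ge m^{-2}$ on these leaves.

\subsection{The hierarchical counter algorithm}
Let $\gamma=\varepsilon/K$, and divide time into epochs of length $\tau=m^4/(\gamma\varepsilon)$. A copy of SRC with $M=1/\varepsilon$ runs throughout on the coarse cubes, with mixed strategy $p_t$. Define the bonus $\beta_t(i)=\min\{1,\gamma/p_t(i)\}$.
\begin{enumerate}
\item At the start of an epoch, each coarse cube $i$ draws one of its $m-1$ internal nodes $V_i$ uniformly and independently, and sets an accumulator $A_i$ to $0$.
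\item At stage $t$, draw $i\sim p_t$, play $x_t\sim\tilde q_i$, and pass the signal $(y_t+\beta_t(i))/2$ to SRC. If $p_t(i)\ge\gamma$, add to $A_i$ the number
\[
\frac{y_t\,\Delta_{V_i}(x_t)}{p_t(i)\,\tilde q_i(x_t)},
\]
rounded at random and without bias to an adjacent integer.
\item At the end of the epoch, for each $i$, let $\hat G$ be $A_i/\tau$ clipped to $[-m\varepsilon,m\varepsilon]$. With probability $|\hat G|/(m\varepsilon)$, move $a_{V_i}$ by one grid step in the direction of $\hat G$, unless it would leave $[0,1]$.
\end{enumerate}
The bonus pays for estimation error in rarely sampled cubes, following the principle used in \cite{ACFS02,ALNS17}.

\begin{proposition}\label{prop:hier}
This policy uses at most $C_d\,\varepsilon^{-d}$ bits, where $C_d$ depends only on $d$. Against every informed adversary and for all $T$,
\[
\Reg(T)\le10\,\varepsilon T+2m^7\varepsilon^{-(d+1)}.
\]
\end{proposition}

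The proof is in Appendix~\ref{app:hier}.

\section{Analysis and results}

We now combine the four propositions with two classical lower bounds that hold for unlimited memory. For $K$ arms and $T\ge K$, the minimax regret is $\Omega(\sqrt{KT})$ \cite{ACFS02}. For Bernoulli rewards with a $1$-Lipschitz mean on $[0,1]^d$, it is $\Omega(T^{\frac{d+1}{d+2}})$ \cite{BSY11}. Step 1 of Appendix~\ref{app:lower} transfers the second bound to exact evaluations under Assumption~\ref{asm}.

\para{Lipschitz payoffs}

\begin{theorem}\label{thm:cube}
Let $\X=[0,1]^d$. There are constants $c,C>0$, depending only on $d$, such that for all $S\ge1$ and $T\ge3$,
\[
c\Big(\frac{T}{S^{1/d}}+T^{\frac{d+1}{d+2}}\Big)\le\Rad(T,S)\le\Rin(T,S)\le C\Big(\frac{T}{S^{1/d}}+T^{\frac{d+1}{d+2}}(\log T)^{\frac7{d+2}}\Big).
\]
\end{theorem}

\begin{proof}
Let $N=\lceil(S+1)^{1/d}\rceil\le4S^{1/d}$. The cube contains $K=N^d\ge S+1$ points at mutual distance at least $1/N$, and the corresponding $\zeta$ is at least $1/2$. If $T\ge8000K$, Proposition~\ref{prop:lower} gives $\Rad=\Omega(TS^{-1/d})$. Otherwise $TS^{-1/d}=\bigoh(T^{1-1/d})$, which is dominated by the classical bound. This proves the first inequality.

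For the last one, let $\varepsilon$ be the least integer power of $2$ that is at least both $(C_d/S)^{1/d}$ and $((\log T)^7/T)^{1/(d+2)}$. If $\varepsilon>1/16$, the claim follows from $\Reg(T)\le T$. Otherwise it follows from Proposition~\ref{prop:hier}, since $m<2^dJ=\bigoh(\log T)$.
\end{proof}

\para{Finitely many arms}

\begin{theorem}\label{thm:arms}
There are absolute constants $c,C>0$ such that, for the $K$-armed bandit with $T\ge K\ge2$ and $S\ge0$,
\begin{gather*}
\Rad(T,S)\ge c\big(\sqrt{KT}+T\,4^{-S/(K-1)}\big),\\
c\big(\sqrt{KT}+T\,2^{-S/(K-1)}\big)\le\Rin(T,S)\le C\big(\sqrt{KT}+T\,2^{-S/(K-1)}\big).
\end{gather*}
\end{theorem}

\begin{proof}
Let $\zeta=2^{-S/(K-1)}$. If $T\ge2000K/\zeta^2$, Proposition~\ref{prop:lower} with $r=1/2$ gives $\Rad=\Omega(T\zeta^2)$. Otherwise $T\zeta^2\le2000\sqrt{KT}$. Together with \eqref{eq:informed} and the classical bound, this proves both lower bounds. For the upper bound, apply Proposition~\ref{prop:src} with $M=\min\{\lfloor1/(330\zeta)\rfloor,\lceil4\sqrt{T/K}\rceil\}$. If this number is below $4$, then $\zeta>1/1320$ and the bound is trivial.
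\end{proof}

In particular, when $T/K$ is large, regret $\bigoh(\sqrt{KT})$ requires and is attainable with $\Theta(K\log(T/K))$ bits, against either kind of adversary.

For long horizons we can identify the leading constant. Let $S^{\mathrm{ad}}(K,\varepsilon)$ be the infimum of all $S$ with $\limsup_{T\to\infty}\Rad(T,S)/T\le\varepsilon$, and define $S^{\mathrm{inf}}(K,\varepsilon)$ in the same way.

\begin{theorem}\label{thm:bits}
Uniformly over $K\ge2$ and $\varepsilon$ below an absolute constant,
\begin{align*}
S^{\mathrm{ad}}(K,\varepsilon)&=\tfrac12K\log_2(1/\varepsilon)+\bigoh\big(K\log\log(1/\varepsilon)+\log(1/\varepsilon)\big),\\
S^{\mathrm{inf}}(K,\varepsilon)&=(K-1)\log_2(1/\varepsilon)+\bigoh(K).
\end{align*}
Hence $S^{\mathrm{ad}}/S^{\mathrm{inf}}\to1/2$ as $K\to\infty$ and $\varepsilon\to0$, at any relative speed.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:arms} gives the second formula and the lower bound in the first. The remaining upper bound is Proposition~\ref{prop:hidden} with $M=\lceil C'\varepsilon^{-1/2}\log^2(1/\varepsilon)\rceil$ for a large absolute constant $C'$.
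\end{proof}

\begin{remark}
Two finer questions remain open. We do not know whether a logarithmic factor is needed in Theorem~\ref{thm:cube} when $S$ is close to $T^{\frac d{d+2}}$. Also, the guarantee of Proposition~\ref{prop:hidden} takes effect at horizons that are polynomial in $K$ and $1/\varepsilon$ but larger than $K/\varepsilon^2$. For regret $\bigoh(\sqrt{KT})$ itself, our bounds place the coefficient of $(K-1)\log_2(T/K)$ between $1/4$ and $1/2$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Guarantees for square-root counters}\label{app:src}

\begin{proof}[Proof of Proposition~\ref{prop:src}]
A counter equal to $1$ is never decremented, so all counters stay positive.

\para{Step 1: The regret}
Fix an arm $i$ and consider the energy $E=\sum_jn_j+Z/n_i$. We condition on the past and on $u=u_t$, and write $E^+$ for the energy after the update. If $W<Z$, then
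\[
\E[E^+-E]=\ip up-p(i)u(i)\frac{Z}{n_i(n_i+1)}=\ip up-u(i)\frac ZW\le\ip up-u(i).
\]
If $W\ge Z$, the expected change of $\sum_jn_j$ is
\[
-\sum_jp(j)(1-u(j))\Big(1-\frac2{n_j+1}\Big)\le\ip up-1+\frac{2\sum_jn_j}{W}\le\ip up-1+\frac2M,
\]
because $\sum_jn_j\le\sqrt{KW}$ and $W\ge KM^2$. The expected change of $Z/n_i$ is $0$ if $n_i=1$. Otherwise it is
\[
p(i)(1-u(i))\,\frac{n_i-1}{n_i+1}\cdot\frac{Z}{n_i(n_i-1)}=(1-u(i))\frac ZW\le1-u(i).
\]
In every case $u(i)-\ip up\le\E[E-E^+]+2/M$. The energy starts at $K(2M+1)$ and is always at least $K$, so summing over $t$ gives the regret bound.

\para{Step 2: The number of states}
An increment occurs only if $W<Z$, and it raises $W$ by $2(n_i+1)\le2\sqrt{2Z}$. A decrement occurs only if $W\ge Z$, and it leaves a value of at least $W-2\sqrt W\ge Z-2\sqrt Z$. Thus $|W-Z|\le3\sqrt Z\le Z/2$ at all times. It follows that $\sum_jn_j\le2KM$ and that the largest counter is at least $M/2$.

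There are $K$ choices for the index of the largest counter, and at most $\binom{2KM}{K-1}\le(4eM)^{K-1}$ choices for the other counters. Given these, the value of $n(n+1)$ for the largest counter lies in an interval of length $6\sqrt Z\le6\sqrt{2K}M$. Its possible values are at least $M$ apart, so there are at most $10\sqrt K$ of them. Since $10K^{3/2}\le30^{K-1}$ and $120e<330$, the count follows.
\end{proof}

\section{The lower bound for adaptive adversaries}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We build noise that respects Assumption~\ref{asm}, define the adversary, and bound the information it reveals.

\para{Step 1: Lipschitz noise}
For $|s|\le1/2$, let $\nu_s$ be the law on $[0,1]$ with density $1+s(2y-1)$ and distribution function $F_s(y)=y-sy(1-y)$. Its mean is $1/2+s/6$, and
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(\nu_s\,\|\,\nu_0)\le\int_0^1s^2(2y-1)^2\,dy\le s^2.
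\end{equation}
The density is at least $1/2$ and $|\partial_sF_s|\le1/4$, so $s\mapsto F_s^{-1}(\xi)$ is $\frac12$-Lipschitz for each $\xi$. Given a $1$-Lipschitz $f\colon\X\to[-\frac12,\frac12]$ and a uniform $\xi\in[0,1]$, the function
\begin{equation}\label{eq:noise}
u(x)=F^{-1}_{f(x)}(\xi)
\end{equation}
therefore satisfies Assumption~\ref{asm}, and $u(x)\sim\nu_{f(x)}$.

Since $\nu_s=(\frac12+s)\nu_{1/2}+(\frac12-s)\nu_{-1/2}$, an evaluation of $u$ can be simulated from a Bernoulli reward with mean $\frac12+f(x)$. Lower bounds for Bernoulli rewards thus transfer to our model at the cost of a factor $6$.

\para{Step 2: The adversary}
Let $z_1,\dots,z_K$ be the separated points. Put $\varphi_i(x)=\max\{0,1-\dist(x,z_i)/r\}$ and $\varphi=(\varphi_1,\dots,\varphi_K)$. At most one coordinate of $\varphi(x)$ is nonzero, and $\varphi(z_i)$ is the $i$th basis vector. Set
\[
\tau=\lceil1750K/\zeta^2\rceil,\qquad\delta=\min\big\{r,\sqrt{(K-1)/\tau}\big\},\qquad\eta=\delta\sqrt{K/(2\tau)}.
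\]
For $\theta\in\Theta=[-\delta,\delta]^K$, the function $f=\ip\theta\varphi$ is bounded by $\delta\le1/2$ and is $1$-Lipschitz. To check the latter, the only nontrivial case is $\varphi_i(x)>0$ and $\varphi_j(x')>0$ with $i\ne j$. There,
\[
|f(x)-f(x')|\le2r-\dist(x,z_i)-\dist(x',z_j)\le\dist(x,x').
\]

Draw $\pi$ uniformly from the simplex, once and for all. Split the horizon into $\lfloor T/\tau\rfloor\ge1$ windows of length $\tau$. In each window the adversary starts from $\theta=0$ and updates
\[
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta(\pi-\varphi(x_t))\big).
\]
It generates $u_t$ from $f_t=\ip{\theta_t}\varphi$ by \eqref{eq:noise}, with a fresh $\xi$ at each stage. After the last full window it uses $\theta_t=0$. For each fixed $\pi$ this is an adaptive adversary, and
\begin{equation}\label{eq:regpi}
\Reg(T)\ge\sum_i\pi_i\Reg_{z_i}(T)=\frac16\,\E\Big[\sum_{t=1}^T\ip{\theta_t}{\pi-\varphi(x_t)}\,\Big|\,\pi\Big].
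\end{equation}
Let $\hat\pi$ be the average of $\varphi(x_t)$ over a given window. Since $\|\pi-\varphi(x_t)\|_2^2\le2$, inequality \eqref{eq:ogd} with $\theta=\delta\operatorname{sign}(\pi-\hat\pi)$ shows that, on every sample path,
\begin{equation}\label{eq:window}
\sum_{t\in\text{window}}\ip{\theta_t}{\pi-\varphi(x_t)}\ge\delta\tau\Big(\|\pi-\hat\pi\|_1-\sqrt{2K/\tau}\Big).
\end{equation}

\para{Step 3: The information available in a window}
The vector $\hat\pi$ is a function of the state $\sigma$ at the start of the window, and of the seeds $\omega_t$ and observations $y_t$ within it. We apply the chain rule for mutual information with $\pi$ to these variables, in chronological order.

The state $\sigma$ contributes at most $S\log2$. Each seed is independent of $\pi$ and of all earlier variables, so it contributes nothing. Let $\mathcal H_t$ consist of $\sigma$, the window's seeds up to stage $t$, and its observations before stage $t$. Then $(\pi,\mathcal H_t)$ determines $f_t(x_t)$, and the conditional law of $y_t$ is $\nu_{f_t(x_t)}$. By \eqref{eq:kl},
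\[
I(\pi;y_t\mid\mathcal H_t)\le\E\,D_{\mathrm{KL}}(\nu_{f_t(x_t)}\,\|\,\nu_0)\le\delta^2.
\]
Hence $I(\pi;\hat\pi)\le S\log2+\tau\delta^2\le S\log2+K-1$, and Lemma~\ref{lem:rd} gives $\E\|\pi-\hat\pi\|_1\ge\zeta/(2e^2)$.

\para{Putting everything together}
Our choice of $\tau$ ensures that $\sqrt{2K/\tau}\le\zeta/(4e^2)$ and $\delta\ge\min\{r,\zeta\}/64$. The full windows cover at least $T/2$ stages. By \eqref{eq:regpi} and \eqref{eq:window}, the regret averaged over $\pi$ is at least $T\delta\zeta/(48e^2)$, so some $\pi$ forces at least this much.
\end{proof}

\section{Guarantees for hierarchical counters}\label{app:hier}

\begin{proof}[Proof of Proposition~\ref{prop:hier}]
We first count the memory, and then split the regret between the coarse cubes and the nodes of one tree.

\para{Step 1: Memory}
By Proposition~\ref{prop:src}, SRC uses $\bigoh(KJ)$ bits. Each tree uses $\sum_{h\ge1}m2^{-h}\log_2(4^h+1)=\bigoh(m)$ bits, and each $V_i$ uses at most $\log_2m$. Each accumulator is an integer of absolute value at most $\tau(m^2/\gamma+1)$, so it uses $\bigoh_d(J)$ bits. Since $J\le m$, the total is $\bigoh_d(Km)=\bigoh_d(\varepsilon^{-d})$.

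\para{Step 2: The coarse cubes}
Fix a comparator $x$. Let $\ell$ be its leaf and $i$ its coarse cube, and set
\[
\chi_t=\one\{p_t(i)\ge\gamma\},\qquad\Lambda=\E\sum_{t=1}^T\frac{\chi_t}{p_t(i)}.
\]
The signal that SRC receives for cube $j$ has conditional mean $(\ip{u_t}{\tilde q_j}+\beta_t(j))/2$. Moreover $\ip{\beta_t}{p_t}\le\gamma K=\varepsilon$ and $\beta_t(i)=1-\chi_t+\gamma\chi_t/p_t(i)$. Proposition~\ref{prop:src} therefore yields
\[
\E\sum_t\big[\ip{u_t}{\tilde q_i}+1-\chi_t-u_t(x_t)\big]\le4K/\varepsilon+5\varepsilon T-\gamma\Lambda.
\]
By Lipschitz continuity, $u_t(x)\le u_t(\ell)+\varepsilon$ and $\ip{u_t}{q_{\mathrm{root}(i)}}\le\ip{u_t}{\tilde q_i}+\varepsilon$. Since payoffs lie in $[0,1]$, we obtain
\begin{equation}\label{eq:master}
\Reg_x(T)\le4K/\varepsilon+7\varepsilon T-\gamma\Lambda+\E\sum_t\chi_t\big[u_t(\ell)-\ip{u_t}{q_{\mathrm{root}(i)}}\big].
\end{equation}

\para{Step 3: A single node}
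For each ancestor $v$ of $\ell$, let $a_v^*=1$ if $\ell$ lies below its right child, and $a_v^*=0$ otherwise. The usual decomposition along a tree \cite{ZJBP07,CGGG17} reads
\begin{equation}\label{eq:tree}
u_t(\ell)-\ip{u_t}{q_{\mathrm{root}(i)}}=\sum_v(a_v^*-a_v)\ip{u_t}{\Delta_v}.
\end{equation}
Fix such a node $v$, of height $h$. For a full epoch $k$, let $G_k=\tau^{-1}\sum_{t\in k}\chi_t\ip{u_t}{\Delta_v}$, so that $|G_k|\le2^h\varepsilon\le m\varepsilon$. Let $\hat G_k$ be the clipped estimate that cube $i$ would compute if $V_i=v$.

The increments of this hypothetical accumulator have conditional mean $\chi_t\ip{u_t}{\Delta_v}$. Since $\tilde q_i\ge m^{-2}$ and $\|\Delta_v\|_2^2\le2$, their conditional second moment is at most $\chi_t(2m^2/p_t(i)+1)\le3m^2\chi_t/p_t(i)$. Clipping cannot increase the distance to $G_k$. Orthogonality of martingale increments and the Cauchy--Schwarz inequality then give
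\begin{equation}\label{eq:err}
\tau\sum_k\E|\hat G_k-G_k|\le\sqrt3\,m\sqrt{T\Lambda/\tau}.
\end{equation}

During an epoch, the node $V_i$ affects neither the mixed strategies nor the actions. It is therefore independent of the play up to the end of that epoch, and of $\hat G_k$, even when the adversary is informed. Conditionally on these, the expected change of $(a_v-a_v^*)^2$ is at most
\[
\frac1{(m-1)m\varepsilon}\Big[-2\cdot4^{-h}\hat G_k(a_v^*-a_v)+16^{-h}|\hat G_k|\Big].
\]
This includes the case of a blocked move, since a step out of $[0,1]$ would only increase the distance to $a_v^*$. Telescoping, with $a_v$ denoting the value in force during epoch $k$, we get
\[
\E\sum_k\hat G_k(a_v^*-a_v)\le\tfrac12\,4^hm^2\varepsilon+\tfrac12\,4^{-h}\,\E\sum_k|\hat G_k|.
\]
Replacing $\hat G_k$ by $G_k$ on both sides and using \eqref{eq:err} yields
\[
\tau\,\E\sum_kG_k(a_v^*-a_v)\le\tfrac12\,4^hm^2\varepsilon\tau+\tfrac12\,2^{-h}\varepsilon T+3m\sqrt{T\Lambda/\tau}.
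\]

\para{Putting everything together}
Sum the last bound over $h=1,\dots,\log_2m$, and add $m\varepsilon\tau$ for a final incomplete epoch. By \eqref{eq:tree}, the last term of \eqref{eq:master} is at most
\[
m^4\varepsilon\tau+\tfrac12\varepsilon T+3m^2\sqrt{T\Lambda/\tau}\le m^4\varepsilon\tau+\tfrac12\varepsilon T+\gamma\Lambda+\frac{9m^4T}{4\gamma\tau}\le m^7\varepsilon^{-(d+1)}+3\varepsilon T+\gamma\Lambda.
\]
The terms $\gamma\Lambda$ cancel in \eqref{eq:master}, and $4K/\varepsilon\le m^7\varepsilon^{-(d+1)}$. This proves the claim.
\end{proof}

\section{Guarantees for hidden corrections}\label{app:hidden}

\para{The policy}
Set
\[
L=\lceil\log M\rceil,\quad A=30L,\quad n_0=16AL,\quad Z=KM^2,\quad\tau=\Big\lfloor\frac{Z}{1500LA^2}\Big\rfloor.
\]
We take $M_0$ large enough that $n_0\le M/10$ and $\tau\ge1$. The policy keeps integers $n_i\ge n_0$, initially equal to $M$, and we now write $W=\sum_in_i^2$ and $p_i=n_i^2/W$. These counters are frozen during blocks of $\tau$ stages, and $|\log(W/Z)|\le1$ holds in every block. The arms are arranged in $\lceil K/L\rceil$ fixed groups of $L$ slots each, where the last group may have empty slots.

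At the start of a block, draw one slot uniformly and independently in each group, and call the arms in these slots \emph{active}. Independently, draw a uniformly random arm $V$. For each arm, put $\alpha_i=1/\lfloor n_i/A\rfloor$ and $b_i=0$.

At stage $t$, draw arms $I_t,I_t'\sim p$ independently. Let $b=b_{I_t}$ if $I_t$ is active, and $b=0$ otherwise. Then select one of four \emph{modes}:
\begin{center}
\begin{tabular}{lll}
probability & action & signal\\ \hline
$1/4$ & $I_t$ & $D_{I_t,t}=+1$ with probability $y_t$\\
$1/4$ & $I_t'$ & $D_{I_t,t}=-1$ with probability $y_t$\\
$1/4+b$ & $I_t$ & none\\
$1/4-b$ & $I_t'$ & none
\end{tabular}
\end{center}
All signals $D_{i,t}$ not set in this way are $0$. Replace each $b_i$ by $b_i+\alpha_i^2D_{i,t}$, clipped to $[-\alpha_i,\alpha_i]$. Only the active $b_i$ and the running sum $\sum_tD_{V,t}$ are stored. For the analysis we regard both quantities as defined for every arm.

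At the end of the block, let $\hat g_i=4\sum_tD_{i,t}/(\tau p_i)$ and do the following.
\begin{enumerate}
\item \emph{Step.} If $\hat g_V\ne0$, let $n'=n_V+\operatorname{sign}\hat g_V$. Unless $n'<n_0$, replace $n_V$ by $n'$ with probability $|\hat g_V|/(Z|\log(n'/n_V)|)$. This number is at most $8W/(Zn_V)\le1$.
\item \emph{Rescaling.} If now $|\log(W/Z)|>1$, let $s_i=n_i\sqrt{Z/W}$ for every $i$. If $s_i<n_0$, set $n_i=n_0$. Otherwise round $s_i$ at random to an adjacent integer $n_i$, so that $\E\log n_i=\log s_i$.
\end{enumerate}
After a rescaling, $|\sqrt W-\sqrt Z|\le n_0\sqrt K\le\sqrt Z/10$, and hence $|\log(W/Z)|\le1/4$.

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Let $g_{i,t}=u_t(i)-\ip{u_t}p$, and let $\bar g_i\in[-1,1]$ be its average over the current block. Expectations concerning a single block are conditional on everything that precedes the block's random draws.

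Given the past, $D_{i,t}$ has mean $p_ig_{i,t}/4$ and is nonzero with probability at most $p_i/2$. This is true whichever arms are active. Consequently, with or without conditioning on the active slots,
\begin{equation}\label{eq:ghat}
\E\hat g_i=\E\bar g_i,\qquad\E|\hat g_i|\le2,\qquad\E|\hat g_i-\bar g_i|\le4/\sqrt{\tau p_i}.
\end{equation}
The choice of parameters also ensures that
\begin{equation}\label{eq:alpha}
\frac A{n_i}\le\alpha_i\le\frac{2A}{n_i}\le\frac1{8L},\qquad\tau p_i\alpha_i^2\le\frac{4A^2\tau}W\le\frac1{128L}.
\end{equation}
The expected regret in a block against a fixed arm $*$ is
\begin{equation}\label{eq:block}
\E\Big[\tau\bar g_*-\sum_i\Gamma_i\Big],\qquad\text{where}\quad\Gamma_i=\one\{i\text{ active}\}\,p_i\sum_tb_{i,t}\,g_{i,t}.
\end{equation}

\para{Step 1: The rounding loss}
Consider the energy $E=\log W-2\log n_*=-\log p_*$, which is nonnegative and starts at $\log K$. The arm $V$ is independent of the play in the block. Given this play and $V=i$, let $z$ be the change of $\log n_i$ in the step. Then $|z|\le2/n_i$, and
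\[
\E|z|\le|\hat g_i|/Z,\qquad\hat g_i/Z\le\E z\le\big(\hat g_i+|\hat g_i|\one\{n_i=n_0\}\big)/Z.
\]
The change of $\log W$ is $\log(1+p_i(e^{2z}-1))$. It is at most $p_i(2z+8|z|/n_i)$, and its absolute value is at most $6p_i|z|$. We have $\sum_ip_i\bar g_i=0$, and the arms with $n_i=n_0$ have total probability at most $en_0^2/M^2$. By \eqref{eq:ghat}, the expected change of $E$ in the step is therefore at most
\[
\frac2{KZ}\Big(-\E\bar g_*+4\sum_i\frac{p_i}{n_i}\E|\hat g_i|+\frac{2en_0^2}{M^2}\Big).
\]

Next consider a rescaling. Just before it, $E=\log Z-2\log s_*$. Afterwards $\E\log n_*\ge\log s_*$. For $s_i\ge n_0$ we have $|\log(n_i/s_i)|\le2/s_i$, so the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E n_i^2\le s_i^2+16$. Thus $\E W\le Z+Kn_0^2$, and by Jensen's inequality a rescaling raises $E$ by at most $n_0^2/M^2$ in expectation.

Each rescaling requires the steps to have moved $\log W$ by at least $3/4$ since the previous rescaling, or since the start. The expected movement per block is at most $12/(KZ)$. In $B$ blocks there are thus at most $16B/(KZ)$ rescalings in expectation. Telescoping the energy and using \eqref{eq:ghat} once more, we obtain
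\begin{equation}\label{eq:coarse}
\sum_{\text{blocks}}\E\bar g_*\le\frac{KZ\log K}2+\sum_{\text{blocks}}\E\Big[4\sum_i\frac{p_i}{n_i}|\bar g_i|+\frac{16K}{\sqrt{W\tau}}+\frac{14n_0^2}{M^2}\Big].
\end{equation}
The first term in the brackets can be of order $1/M$. The next two steps show that the gains $\Gamma_i$ cancel it.

\para{Step 2: The active arms stay hidden}
Fix an arm $i$, and condition on $V$ and on the slots drawn in the other groups. For a slot $j$ in the group of $i$, let $P_j$ be the law of the block's transcript when $j$ is drawn, with expectation $\E_j$. The transcript lists the arms $I_t,I_t'$, the modes and the signals. It determines every $b_{k,t}$. It also determines every $u_t$, in a way that does not depend on $j$, because the adversary only sees actions.

For $j\ne i$, the likelihood ratio $\rho=dP_j/dP_i$ is a product of factors $1+\lambda_t$, one for the mode at each stage. We have $\lambda_t=0$ unless $I_t\in\{i,j\}$. Under $P_i$, each $\lambda_t$ has conditional mean zero, and $|\lambda_t|\le8\alpha_{I_t}\le1/L$. Hence $(1+\lambda_t)^L\le1+L\lambda_t+L^2\lambda_t^2$. By \eqref{eq:alpha}, the conditional mean of this bound is at most
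\[
1+64L^2(p_i\alpha_i^2+p_j\alpha_j^2)\le1+L/\tau,
\]
where the term in $j$ is absent if that slot is empty. It follows that $\E_i\rho^L\le e^L$, and so
\[
\E_j|\bar g_i|\le e^2\,\E_i|\bar g_i|+\E_i\big[\rho\,\one\{\rho>e^2\}\big]\le e^2\,\E_i|\bar g_i|+e^Le^{-2(L-1)}.
\]
The resulting bound is trivial for $j=i$. Averaging over $j$ and over the conditioning, and using $4e^2\le30$, we get
\begin{equation}\label{eq:hide}
4\,\E|\bar g_i|\le30\,\E\big[|\bar g_i|\bigm|i\text{ active}\big]+30/M.
\end{equation}

\para{Step 3: The gain from a correction}
The variable $b_i$ follows projected gradient ascent with step $\alpha_i^2$, so \eqref{eq:ogd} gives
\[
\sum_tb_{i,t}D_{i,t}\ge\alpha_i\Big|\sum_tD_{i,t}\Big|-\frac12-\frac{\alpha_i^2}2\sum_tD_{i,t}^2.
\]
Multiply by $4$ and take expectations given that $i$ is active. By \eqref{eq:ghat} and \eqref{eq:alpha},
\[
\E[\Gamma_i\mid i\text{ active}]\ge\alpha_ip_i\tau\,\E\big[|\bar g_i|\bigm|i\text{ active}\big]-8.
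\]
Arm $i$ is active with probability $1/L$, and $\alpha_i/L\ge30/n_i$. Together with \eqref{eq:hide}, this yields
\begin{equation}\label{eq:gain}
\E\Gamma_i\ge\tau\,\frac{p_i}{n_i}\Big(4\,\E|\bar g_i|-\frac{30}M\Big)-\frac8L.
\end{equation}

\para{Putting everything together}
Substitute \eqref{eq:coarse} and \eqref{eq:gain} into the sum of \eqref{eq:block} over the full blocks. The terms in $|\bar g_i|$ cancel. Since $\sum_ip_i/n_i\le\sqrt{K/W}\le2/M$ and $\tau=\Theta(KM^2/L^3)$, what remains per stage is at most
\[
\frac{16K}{\sqrt{W\tau}}+\frac{14n_0^2}{M^2}+\frac{60}{M^2}+\frac{8K}{L\tau}=\bigoh\Big(\frac{L^4}{M^2}\Big).
\]
The initial energy and a final incomplete block add at most $\tau(\frac12KZ\log K+1)\le K^3M^4\log K$.

It remains to count the states. Since $\sum_in_i\le\sqrt{KW}\le2KM$, there are at most $(2eM)^K$ counter vectors. An active $b_i$ is a multiple of $\alpha_i^2$ in $[-\alpha_i,\alpha_i]$, so it takes at most $n_i$ values. Given the counters, the active slots and their values therefore have at most $\prod_{\text{groups}}(L+\sum_{i\in\text{group}}n_i)$ configurations. By the inequality of arithmetic and geometric means, this is at most $(3LM)^{\lceil K/L\rceil}=2^{\bigoh(K+\log M)}$. Finally, $V$ and its running sum take $\bigoh(\log K+\log M)$ bits. The total is $K\log_2M+\bigoh(K+\log M)$ bits.
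\end{proof}

\end{document}
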